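\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ee}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\inte}{{\mathrm{int}}\,}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cW}{{\mathcal W}}

\begin{document}

\title[Phase retrieval for planar convex bodies in polynomial time]
{Phase retrieval for planar convex bodies in polynomial time and locally optimal rates of reconstruction from covariograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 42B10, 52--04, 52A10; secondary: 62C20, 62H35}
\keywords{Algorithm, convex body, covariogram, geometric tomography, linear programming, minimax rate, phase retrieval, stability}

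\begin{abstract}
We give an algorithm that runs in time polynomial in $k$ and constructs a convex polygon $P_k$ from $O(k^2)$ noisy values of the covariogram of an unknown planar convex body $K$ contained in a known square. Suppose that the errors are independent, with zero mean and bounded eighth moments. Then for every $K$, the area of the symmetric difference between $P_k$ and a translate of $K$ or $-K$ is almost surely $O(k^{-4/7})$, with a constant depending on $K$. For Gaussian errors, no method attains a faster rate uniformly on any Hausdorff neighborhood. Our algorithm attains this rate uniformly near each $C^1$ body that is not centrally symmetric. We also obtain polynomial-time algorithms, with explicit rates, for recovering $K$ from noisy values of the modulus of the Fourier transform of $1_K$. The proofs show that each planar convex body without a center of symmetry depends on its covariogram with H\"older exponent $2/3$, for the $L^1$ distances, and this exponent is best possible.
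\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A diffraction experiment records the modulus of a Fourier transform but not its phase. When the object is the characteristic function $1_K$ of a convex body $K$, these data have a geometric meaning. The {\em covariogram} of $K$ is the function
$$g_K(x)=V(K\cap(K+x)),$$
where $V$ denotes Lebesgue measure, and $\widehat{g_K}=|\widehat{1_K}|^2$. Neither a translation of $K$ nor its reflection in a point affects $g_K$. Matheron \cite{Mat86} conjectured that in the plane there is no other ambiguity, and Averkov and Bianchi \cite{AveB} proved this. Bianchi \cite{Bia05} found counterexamples in dimensions four and higher, and an affirmative answer in dimension three appears in a recent preprint of Liu, Lu, Sun, and Yang \cite{LLSY}.

Bianchi, Gardner, and Kiderlen \cite{BGK} passed from uniqueness to reconstruction. They considered three kinds of data, which we number as they do.

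\smallskip
\noindent{\bf Problem 1.} Approximate $K$, given finitely many noisy values of $g_K$.

\noindent{\bf Problem 2.} Approximate $K$, given finitely many noisy values of $|\widehat{1_K}|^2$.

\noindent{\bf Problem 3.} Approximate $K$, given finitely many noisy values of $|\widehat{1_K}|$.
\smallskip

For each problem they found strongly consistent algorithms. Earlier procedures, due to Schmitt \cite{Schm93} and to Benassi and D'Ercole \cite{BenD07}, require exact data and apply to polygons.

Two questions are left open in the appendix of \cite{BGK}. The first is how fast $K$ can be recovered. Rates are proved there for the difference body of $K$, but not for $K$ itself, and the authors point to the need for a stability version of the uniqueness theorem. By contrast, for measurements of the support function, rates were found by Gardner, Kiderlen, and Milanfar \cite{GKM06}, and the optimal ones were identified by Guntuboyina \cite{Gun}. See also Goldenshluger and Zeevi \cite{GZ06} for convex sets blurred by a known kernel. The second question is whether $K$ can be recovered efficiently. The main algorithm of \cite{BGK} asks for a global solution of a nonlinear least squares problem in a growing number of variables, and no method for finding one is provided.

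Here we address both questions in the plane. We measure the error by
$$d(K,L)=\min_{x\in\R^2,\ \pm}V\bigl(K\triangle(\pm L+x)\bigr).$$
As in \cite{BGK}, the body $K$ lies in $C_0=[-1/2,1/2]^2$, and $g_K$ is measured once at each point of $2C_0\cap(1/k)\Z^2$. The errors are independent, with zero mean and uniformly bounded eighth moments. This covers Gaussian and Poisson noise. Algorithm~NoisyCovLP makes a coarse search and then solves $O(\log k)$ linear programs, so its running time is polynomial in $k$. We prove that for {\em every} convex body $K\subset C_0$, its output $P_k$ satisfies
\begin{equation}\label{introrate}
d(K,P_k)=O(k^{-4/7}),
\end{equation}
almost surely. No smoothness or curvature is assumed. The implied constant, and the value of $k$ from which the estimate applies, depend on $K$.

The exponent is the right one in the following sense. For Gaussian noise, the minimax risk over any Hausdorff neighborhood of any convex body is at least of order $k^{-4/7}$. Our algorithm attains this order uniformly over a small neighborhood of each $C^1$ body that is not centrally symmetric.

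For Problems~2 and~3 we keep the sampling design of \cite{BGK}, which uses $O(k^2)$ frequencies with spacing $k^{-\gamma}$. For $1/2<\gamma<1$ we obtain the rate $k^{-\min\{4\gamma/7,\,2-2\gamma\}}$, again in polynomial time and for every $K\subset C_0$. For Problem~2 with $\gamma\le7/9$, this rate is optimal in the sense just described.

Behind these results is a sharp quantitative form of Matheron's conjecture. If the planar convex body $K$ is not centrally symmetric, then
\begin{equation}\label{introstab}
d(K,L)\le C_K\|g_K-g_L\|_1^{2/3}
\end{equation}
for all planar convex bodies $L$, and $2/3$ cannot in general be replaced by a larger number.

The method is to linearize. The first variation of $g_K(x)$ is an alternating sum
$$U(a)-U(b)+U(c)-U(d),$$
up to an additive constant. Here $U$ is a primitive of the displacement of the boundary, and $a,b,c,d$ are the vertices of a parallelogram inscribed in $K$. Our main geometric result is that, unless $K$ is centrally symmetric, only translations have zero first variation. This does not follow from the uniqueness theorem. We then show that the linearized problem is well posed in a weak norm, and that convexity makes the nonlinear remainder negligible in that norm, even at corners. A Gauss-Newton iteration therefore converges.

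Inscribed parallelograms entered the subject with Matheron's formula for $\nabla g_K$ \cite{Mat86}, and they are used in \cite{AveB} and \cite{Bia05} to transfer information between boundary arcs. We owe that idea to these papers. The uniqueness theorem of \cite{AveB} is used to reach a neighborhood of $K$. The compactness, chaining, and testing arguments below are of standard types.

\section{Guide to the paper}\label{guide}

\noindent
\begin{tabular}{p{0.3in}p{4.4in}}
\S\ref{prelim}.&{\em Definitions, notation, and preliminary results.} The weak norm and the linearized covariogram are introduced.\\
\S\ref{kernel}.&{\em The kernel of the linearized covariogram.} This is the geometric part of the paper, ending with Theorem~\ref{ker}.\\
\S\ref{stab}.&{\em Stability.} Theorem~\ref{coer} is the estimate needed for the algorithms, and Theorem~\ref{stability} gives \eqref{introstab}.\\
\S\ref{main}.&{\em The algorithm for reconstruction from covariograms.} The rate \eqref{introrate} is proved in Theorem~\ref{maincov}.\\
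\S\ref{PR}.&{\em Phase retrieval.} Theorem~\ref{mainPR} treats Problems~2 and~3.\\
\S\ref{lower}.&{\em Lower bounds.} Theorem~\ref{lowerthm} shows that the exponents are optimal.\\
\S\ref{app}.&{\em Appendix.} The running time is verified and the limits of the results are discussed.
\end{tabular}

\section{Definitions, notation, and preliminary results}\label{prelim}

\subsection{Convex geometry}
All convex bodies are planar, and \cite{Sch} is our general reference. {\em Symmetric} means centrally symmetric, and {\em $o$-symmetric} means symmetric about the origin $o$. The difference body of $K$ is $DK=K+(-K)$. We have $V(DK)\ge4V(K)$, with equality precisely when $K$ is symmetric.

The boundary $\partial K$ is oriented counterclockwise, and the words ``before,'' ``after,'' and ``arc from $a$ to $b$'' refer to this orientation. A boundary point is {\em regular} if it lies on only one supporting line. All but countably many boundary points are regular. Points $a,b\in K$ are {\em antipodal} if they lie on distinct parallel supporting lines or, equivalently, if $a-b\in\partial DK$. An {\em edge} is a maximal nondegenerate segment in $\partial K$. It is {\em balanced} if there is another edge parallel to it and of the same length.

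Let $\cK(r,R)$ be the class of convex bodies that contain the disk of radius $r$ about $o$ and lie in the disk of radius $R$ about $o$. For $L\in\cK(r,R)$, let $\rho_L(\ph)$ be the radial function, and put
$$q_L=1/\rho_L\quad\text{and}\quad p_L(\ph)=\rho_L(\ph)(\cos\ph,\sin\ph).$$
Thus $q_L$ is the gauge function $\|\cdot\|_L$ restricted to the unit circle, and $q_L''+q_L$ is a nonnegative measure. It follows that $q_L$, $\rho_L$, and $p_L$ are Lipschitz and have derivatives of bounded variation, with bounds depending only on $r$ and $R$. Also, $\det(p_L,p_L')=\rho_L^2$.

In $\cK(r,R)$, the Hausdorff distance $\delta(K,L)$ is comparable to $\|q_K-q_L\|_\infty$, and $V(K\triangle L)$ is comparable to $\|q_K-q_L\|_1$. If $p_K(\ph_0)$ is regular, then convexity implies that
\begin{equation}\label{derconv}
p_L'(\ph)\to p_K'(\ph_0)\quad\text{as } L\to K\text{ and }\ph\to\ph_0,
\end{equation}
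where either one-sided derivative may be used. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{A weak norm}
For a $2\pi$-periodic function $\psi$, define
$$N(\psi)=\sup\left\{\int_0^{2\pi}\psi f\,d\ph:\ f\text{ is $2\pi$-periodic},\ \|f\|_\infty\le1,\ \|f'\|_\infty\le1\right\}.$$
Multiplication by a Lipschitz function is a bounded operation for this norm. We always write $A=\int_0^{2\pi}\psi\,d\ph$, and we let $U$ be the primitive of $\psi$ on $\R$ with mean zero on $[0,2\pi]$. Then $U(\ph+2\pi)=U(\ph)+A$, and integration by parts shows that $N(\psi)$ is comparable to $|A|+\|U\|_{L^1(0,2\pi)}$. The completion for this norm is the space $\cW$ of periodic distributions $\psi=U'$ with $U$ locally integrable.

Let $\|v''\|$ be the total variation of the measure $v''$ over a period. If $\|v\|_\infty+\|v''\|$ is bounded by a constant, then
\begin{equation}\label{interp}
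\|v\|_1\le CN(v)^{2/3}\quad\text{and}\quad\|v\|_\infty\le CN(v)^{1/3}.
\end{equation}
Indeed, smoothing $v$ with an even kernel of width $h$ gives $\|v\|_1\le C(N(v)/h+h^2)$, and we optimize in $h$. For the second inequality, note that $v$ is Lipschitz, so $|v|\ge\|v\|_\infty/2$ on an interval of length $c\|v\|_\infty$.

The next lemma will control the nonlinear terms.

\begin{lem}\label{quad}
Let $K$ be a fixed convex body with $o\in\inte K$, and let $v=q_L-q_K$. Then $\|v\|_2^2=o(N(v))$ as the convex body $L$ tends to $K$.
\end{lem}

\begin{proof}
Let $U$ be the primitive of $v$, let $\beta=\|v\|_\infty$, and let $\beta_-=\max(0,\max(-v))$. When $\beta\le1$ we have $v''\ge-\nu$, where $\nu=q_K''+q_K+1$ is a fixed finite measure. Given $\ee>0$, divide the circle by finitely many points into open arcs of $\nu$-measure at most $\ee$. Within each arc, $v'(s)\le v'(t)+\ee$ for $s<t$. Hence, if $\beta$ is small enough, $v'\le2\ee$ on the first two thirds of each arc and $v'\ge-2\ee$ on the last two thirds.

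Call $s$ {\em good} if $v(s)\ne0$ and $v/v(s)\ge1/2$ on an interval $I_s$ of length $|v(s)|/(4\ee)$ with endpoint $s$. If $v(s)<0$, then $s$ is good, as we see by moving away from the nearest division point. If $v(s)>0$ and $s$ is at distance at least $\beta/(4\ee)$ from the division points, then $s$ is good, as we see by moving toward the nearest one. For good $s$,
$$\int_{I_s}|U|\,d\ph\ge c\,\ee^{-2}|v(s)|^3.$$
In particular, $\beta_-^3\le C\ee^2N(v)$. By Vitali's covering lemma, there are disjoint intervals $I_{s_i}$ such that each good $s$ lies in the fivefold enlargement of some $I_{s_i}$ with $|v(s)|\le2|v(s_i)|$. The good points therefore contribute at most $C\ee^{-1}\sum_i|v(s_i)|^3\le C\ee N(v)$ to $\|v\|_2^2$. Thus
\begin{equation}\label{quad1}
\|v\|_2^2\le C\ee N(v)+C_\ee\beta^3,
\end{equation}
where $C$ does not depend on $\ee$.

If $\beta_-\ge\sqrt\ee\,\beta$, then $\beta^3\le C\sqrt\ee\,N(v)$. Otherwise $v$ attains the value $\beta$. Since $v$ is Lipschitz, $U$ then increases by at least $c\beta^2$ across some interval, while $U'\ge-\sqrt\ee\,\beta$ everywhere. It follows that $|U|\ge c\beta^2/4$ on an adjacent interval of length $c\beta/(4\sqrt\ee)$. Again $\beta^3\le C\sqrt\ee\,N(v)$. As $\ee$ is arbitrary, $\beta^3=o(N(v))$, and the lemma follows from \eqref{quad1}.
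\end{proof}

\subsection{The covariogram}
The function $g_K$ has support $DK$ and integral $V(K)^2$, and $g_K^{1/2}$ is concave on $DK$. It is Lipschitz, uniformly for $K\subset C_0$. See \cite[Sections~3 and~4]{BGK}. We shall use the following theorem of Averkov and Bianchi \cite[Theorem~1.1]{AveB}.

\begin{prop}\label{AB}
If $K$ and $L$ are planar convex bodies with $g_K=g_L$, then $L$ is a translate of $K$ or of $-K$.
\end{prop}

For $L\in\cK(r,R)$ and $p=p_L$, define the {\em linearized covariogram}
$$T_L\psi(x)=\int_0^{2\pi}\bigl(1_L(p(\ph)+x)+1_L(p(\ph)-x)\bigr)\psi(\ph)\,d\ph.$$
It vanishes outside $DL$, and its integral is $2V(L)A$. We also put $\mu(L)=\int_Lx\,dx$.

\begin{lem}\label{lin}
Let $K,L\in\cK(r,R)$. With constants depending only on $r$ and $R$,
\begin{equation}\label{Tbound}
\|T_L\psi\|_1\le CN(\psi)\quad\text{and}\quad\|T_L\psi(\cdot+y)-T_L\psi\|_1\le C|y|\,\|\psi\|_1.
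\end{equation}
Moreover, if $\psi=\rho_L^3(q_L-q_K)$, then
\begin{equation}\label{remainder}
\|g_K-g_L-T_L\psi\|_1+\left|\mu(K)-\mu(L)-\int_0^{2\pi}p_L\psi\,d\ph\right|\le C\|q_K-q_L\|_2^2.
\end{equation}
\end{lem}

\begin{proof}
The bound $V(L\triangle(L+y))\le C|y|$ gives the second inequality in \eqref{Tbound}. It also shows that if $\|t\|_\infty\le1$, then
$$f(y)=\int_{\R^2}t(x)\bigl(1_L(y+x)+1_L(y-x)\bigr)\,dx$$
is bounded and Lipschitz. Since $\int t\,T_L\psi\,dx=\int f(p_L)\psi\,d\ph$, the first inequality follows.

Let $v=q_K-q_L$ and $u=1_K-1_L$. For the stated $\psi$ we have $(\rho_K^2-\rho_L^2)/2=\psi+O(v^2)$. Polar coordinates then give
$$\int_{\R^2}fu\,dy=\int_0^{2\pi}f(p_L)\psi\,d\ph+O(\|v\|_2^2)$$
for any $f$ that is bounded and Lipschitz on the disk of radius $R$. Taking $f$ to be a coordinate function proves the estimate for $\mu$. With $f$ as in the first paragraph, $\int t(g_K-g_L)\,dx$ differs from $\int fu\,dy$ by at most $\|u\|_1^2\le C\|v\|_2^2$. This proves \eqref{remainder}.
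\end{proof}

By \eqref{Tbound}, $T_L$ extends to $\cW$. Approximation by bounded functions shows that for fixed $\psi\in\cW$, the map $L\mapsto T_L\psi$ is continuous into $L^1$.

Call $x\ne o$ {\em generic} for $L$ if $x\in\inte DL$ and $x$ is not parallel to an edge. Almost every $x\in DL$ is generic. For generic $x$, exactly two segments with endpoints in $\partial L$ are translates of $[o,x]$, and they vary continuously with $x$ at such a point. They are opposite sides of an inscribed parallelogram. Label its vertices $p(\ph_i)$ so that $\ph_1<\ph_2<\ph_3<\ph_4<\ph_1+2\pi$ and
$$\pm x=p(\ph_2)-p(\ph_1)=p(\ph_3)-p(\ph_4).$$
Neither of the points $p(\ph)\pm x$ is in $L$ when $\ph\in(\ph_1,\ph_2)\cup(\ph_3,\ph_4)$, and exactly one of them is in $L$ on the rest of the circle. Therefore
\begin{equation}\label{Tform}
T_L\psi(x)=A+U(\ph_1)-U(\ph_2)+U(\ph_3)-U(\ph_4).
\end{equation}
Since $x$ is a Lipschitz function of $(\ph_1,\ph_2)$, and also of $(\ph_3,\ph_4)$, we have $\int_{DL}|U(\ph_i)|\,dx\le CN(\psi)$ when $\ph_1\in[0,2\pi)$. So \eqref{Tform} holds almost everywhere in $DL$ for every $\psi\in\cW$.

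\section{The kernel of the linearized covariogram}\label{kernel}

Throughout this section, $K$ is a convex body that is not symmetric, and $o\in\inte K$.

\begin{lem}\label{goodpar}
Each $a\in\partial K$ is a vertex of a nondegenerate inscribed parallelogram whose other three vertices are regular and have mutually nonparallel tangents.
\end{lem}

\begin{proof}
Let $\chi:[0,\ell]\to\partial K$ be the parametrization by arc length with $\chi(0)=\chi(\ell)=a$. The points antipodal to $a$ form an arc $\chi([r_-,r_+])$, where $0<r_-\le r_+<\ell$. Put
$$\Sigma=\{(s,t)\in[0,r_-]\times[r_+,\ell]:\ \chi(s)+\chi(t)-a\in K\}.$$
This closed set contains the sides $s=0$ and $t=\ell$ of the rectangle.

We claim that a point of $\Sigma$ remains in $\Sigma$ when $t$ is increased. Let $s>0$ and $x=\chi(s)-a$. The set of $y\in\partial K$ with $y+x\in K$ is an arc, by the concavity of the lengths of chords parallel to $x$. This arc contains $a$ and $\chi(t)$. Suppose that it contains the arc from $a$ to $\chi(t)$. Then $\chi(s)+x\in K$, so the latter arc runs from $a$ along an edge, and it stops before the end of that edge. But $\chi(r_-)$ cannot be a relative interior point of an edge through $a$. Hence our set contains the arc from $\chi(t)$ to $a$, as claimed. In the same way, $s$ may be decreased.

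For $r_+\le\sigma\le r_-+\ell$, let $(s(\sigma),t(\sigma))$ be the point of $\Sigma$ with $s+t=\sigma$ and $s$ maximal. By the claim, $s$ and $t$ are nondecreasing, and hence Lipschitz. Put
$$b=\chi(s),\qquad d=\chi(t),\qquad c=b+d-a.$$
Let $\sigma_1$ be the last parameter with $t=r_+$, and let $\sigma_2$ be the first with $s=r_-$. Then $\sigma_1\le r_-+r_+\le\sigma_2$. At $\sigma_1$ we have $c-b=d-a\in\partial DK$. So $a$ and $b$ lie on one supporting line, and $c$ and $d$ lie on the opposite one. The same holds at $\sigma_2$ with $b$ and $d$ interchanged. In both cases, $c$ is antipodal to $a$.

Let $\sigma_1<\sigma<\sigma_2$. By maximality, $(s,t)$ is not an interior point of $\Sigma$ relative to the rectangle, and so $c\in\partial K$. The point $(0,\ell)$ is such an interior point, and so is any $(s,t)$ for which $a$ lies strictly between $d$ and $b$ on an edge. Consequently, either $a,b,c,d$ is a nondegenerate parallelogram, or exactly one of $b$ and $d$ equals $a$. Thus $c=\chi(r)$, where $r$ is Lipschitz and $s\le r\le t$. For almost every $\sigma$,
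\begin{equation}\label{veloc}
r'\chi'(r)=s'\chi'(s)+t'\chi'(t).
\end{equation}
Here terms with zero coefficient are omitted, and the points corresponding to the other terms are regular. Neither $b$ nor $d$ is antipodal to $a$. Since $c-b=d-a$ and $c-d=b-a$, neither is antipodal to $c$.

Suppose that $r's't'\ne0$ at such a parameter. Then the parallelogram is nondegenerate. If two of the tangents in \eqref{veloc} were parallel, all three would be. None is opposite to $\chi'(r)$, so they would be equal, and $b,c,d$ would be collinear. Hence this parallelogram has the required properties.

It remains to exclude the possibility that $r's't'=0$ almost everywhere in $(\sigma_1,\sigma_2)$. In that case, at almost every point where $r'\ne0$, equation \eqref{veloc} shows that $r'=1$ and that $c$ has the same outer normal as $b$ or $d$. So $r$ is nondecreasing, and $c$ stays antipodal to $a$. But then a point with the same outer normal as the regular point $c$ is also antipodal to $a$. Therefore $r'=0$ almost everywhere, and $c$ is constant.

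The arcs traced by $b$ and $d$ for $\sigma_1\le\sigma\le\sigma_2$ are then reflections of each other in $(a+c)/2$. The rest of $\partial K$ consists of the four possibly degenerate segments joining their ends to $a$ and $c$. So $K$ is symmetric, a contradiction.
\end{proof}

Fix $\ph_1^0$, and let $p_K(\ph_i^0)$, where $\ph_1^0<\ph_2^0<\ph_3^0<\ph_4^0<\ph_1^0+2\pi$, be the vertices provided by Lemma~\ref{goodpar} for $a=p_K(\ph_1^0)$. We abbreviate $p_i=p_L(\ph_i)$ and $p_i'=p_L'(\ph_i)$.

\begin{lem}\label{chart}
There are intervals $B$, $J_2$, and $J_4$, centered at $\ph_1^0$, $\ph_2^0$, and $\ph_4^0$, such that the following hold for $l=2,4$, with uniform constants, for all $L$ close to $K$.

{\rm(i)} For $(\ph_1,\ph_l)\in B\times J_l$, the equation $p_1-p_2+p_3-p_4=o$ defines the other two angles as Lipschitz functions, which are bi-Lipschitz in $\ph_l$ for fixed $\ph_1$. The determinants $\det(p_i',p_j')$, $2\le i<j\le4$, are bounded away from zero.

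{\rm(ii)} Let $J\subset J_l$ be an interval, let $i\in\{2,3,4\}$, and let $H$ be a fixed function that is Lipschitz on a neighborhood of the values taken by $(p_2',p_3',p_4')$. Then
$${\mathcal A}f(\ph_1)=\int_Jf(\ph_i)H(p_2',p_3',p_4')\,d\ph_l$$
satisfies $\|{\mathcal A}f\|_\infty\le C\|f\|_1$ and $\|({\mathcal A}f)'\|_\infty\le C\|f\|_\infty$ on $B$.
\end{lem}

\begin{proof}
By \eqref{derconv}, near $\ph_i^0$, $i=2,3,4$, the map $p_L$ differs from an affine map with derivative $p_K'(\ph_i^0)$ by a map with arbitrarily small Lipschitz constant. Any two of these three derivatives are linearly independent. By the contraction principle, the equation can be solved locally for any two of $\ph_2,\ph_3,\ph_4$ as Lipschitz functions of $\ph_1$ and the third. This gives (i). We take $B$ and $J_l$ well inside the range where these solutions exist.

In (ii), change the variable from $\ph_l$ to $\ph_i$. For fixed $\ph_1$ we have $p_2'\,d\ph_2-p_3'\,d\ph_3+p_4'\,d\ph_4=o$, so the Jacobian is a quotient of the determinants in (i). Hence
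$${\mathcal A}f(\ph_1)=\int f(\ph_i)\,1_J(\ph_l)\,\widetilde H(p_2',p_3',p_4')\,d\ph_i,$$
where $\widetilde H$ is bounded and Lipschitz. The first estimate follows.

If $\ph_1$ changes by $h$ while $\ph_i$ is fixed, the remaining angles change by $O(h)$. These angles are bi-Lipschitz in $\ph_i$, and $1_J$ and $p_L'$ have uniformly bounded variation. The kernel therefore changes by $O(h)$ in $L^1(d\ph_i)$, which proves the second estimate.
\end{proof}

For the rest of this section, let $\psi\in\cW$ satisfy $T_K\psi=0$. Integration gives $A=0$, so we may regard $U$ as a function on $\partial K$.

\begin{lem}\label{reg}
There is a Lipschitz map $\zeta:\partial K\to\R^2$ such that $U$ is Lipschitz and $dU=\zeta\cdot dp_K$. If $a,b,c,d$ are the consecutive vertices of an inscribed parallelogram, and $b-a$ or $d-a$ is generic, then
\begin{equation}\label{par}
U(b)-U(a)=U(c)-U(d).
\end{equation}
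\end{lem}

\begin{proof}
Apply Lemma~\ref{chart} with $L=K$. At almost every point of $B\times J_2$, at least one of $\det(p_1',p_2')$ and $\det(p_1',p_4')$ is nonzero. Use \eqref{Tform} with $x=p_2-p_1$ in the first case and $x=p_4-p_1$ in the second. By the area formula,
$$U(\ph_1)=U(\ph_2)-U(\ph_3)+U(\ph_4)$$
almost everywhere in $B\times J_2$. Average over $\ph_2\in J_2$. Finitely many intervals $B$ cover the circle, so Lemma~\ref{chart}(ii) shows first that $U$ is bounded and then that it is Lipschitz.

Now differentiate with respect to $\ph_1$, using $p_4'\,d\ph_4-p_3'\,d\ph_3=p_1'\,d\ph_1$. We obtain $U'(\ph_1)=\det(p_1',Z(\ph_1))$, where
$$Z(\ph_1)=\frac1{|J_2|}\int_{J_2}\frac{U'(\ph_3)p_4'-U'(\ph_4)p_3'}{\det(p_3',p_4')}\,d\ph_2.$$
By Lemma~\ref{chart}(ii), $Z$ is Lipschitz. A rotation by a right angle and a partition of unity produce $\zeta$. Finally, \eqref{par} follows from \eqref{Tform} by continuity.
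\end{proof}

Let $\cN$ be the set of pairs $n=(a,e)$, where $a\in\partial K$ and $e$ is the counterclockwise unit direction of a supporting line at $a$. This is a closed rectifiable curve with a natural cyclic order. The function
$$w(n)=\zeta(a)\cdot e$$
is continuous and of bounded variation on $\cN$.

Call a direction $e$ {\em ordinary} if no edge is parallel to it, and {\em exceptional} if it is parallel to an edge that is not balanced. If $e$ is ordinary, we define $n^*=(a^*,-e)$ to be the unique element of $\cN$ with direction $-e$. If $e$ is the direction of a balanced edge, we define $n^*=(a^*,-e)$ by letting $a^*$ be the image of $a$ under the point reflection that interchanges the two parallel edges. Thus $*$ is an involution that preserves the cyclic order and is defined whenever $e$ is not exceptional. Put
$$M(n)=(a+a^*)/2.$$
This function is continuous at ordinary directions. It is not constant on them, since $K$ is not symmetric.

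\begin{lem}\label{odd}
If $e$ is exceptional, then $w(a,e)$ does not depend on $a$. Otherwise, $w(n^*)=-w(n)$.
\end{lem}

\begin{proof}
If $e$ is ordinary, apply \eqref{par} to the parallelogram with side $te$, divide by $t$, and let $t\to0+$.

Otherwise, let the two faces parallel to $e$ have lengths $\ell\ge\ell'\ge0$. Parametrize them counterclockwise by arc length, and let $f$ on $[0,\ell]$ and $h$ on $[0,\ell']$ be the corresponding restrictions of $U$. These are $C^1$ functions.

Let $0<t<\ell'$, and approximate $te$ by generic vectors. If they are turned clockwise from $e$, the two chords converge to the initial segments of length $t$ of the two faces. If they are turned counterclockwise, the chords converge to the final segments. By \eqref{par},
\begin{equation}\label{edges}
f'(s)=-h'(s)=f'(s+\ell-\ell'),\qquad0<s<\ell'.
\end{equation}
This proves the lemma when $\ell=\ell'$.

Suppose that $\ell'<t<\ell$. There is a chord of length $t$ parallel to the two faces and strictly between them. Together with the part $[s,s+t]$ of the longer face, it forms an inscribed parallelogram. The other side of this parallelogram is generic for all but countably many $s\in(0,\ell-t)$. So $f(s+t)-f(s)$ does not depend on $s$, and $f'(s+t)=f'(s)$. Letting $s+t\to\ell$, we find that $f'$ is constant on $(0,\ell-\ell')$. By \eqref{edges}, both $f'$ and $h'$ are constant.
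\end{proof}

For $z\in\R^2$, write $w_z(a,e)=w(a,e)-z\cdot e$ and $U_z(a)=U(a)-z\cdot a$. Note that $U_z$ also satisfies \eqref{par}.

\begin{lem}\label{zeros}
For almost every $z\in\R^2$, the function $M$ is defined and constant on the zero set of $w_z$.
\end{lem}

\begin{proof}
On an arc of $\cN$ where $e_1$ is bounded away from zero, the zeros of $w_z$ are the solutions of $(w-z_2e_2)/e_1=z_1$. For fixed $z_2$, the left-hand side is continuous and of bounded variation. Hence almost every $z_1$ is attained only finitely often and is not a local extreme value. A similar statement holds where $e_2$ is bounded away from zero.

So for almost every $z$, the function $w_z$ has finitely many zeros and changes sign at each. By Lemma~\ref{odd}, we may assume that no zero has an exceptional direction. We may also assume that $z\ne\zeta(a)$ for every nonregular $a$, so that different zeros have different base points. These base points are exactly the local extrema of $U_z$, and $U_z$ is strictly monotone between them. The involution $*$ permutes them and interchanges maxima and minima.

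Let $a$ and $b$ be consecutive extrema. We must prove that $a+a^*=b+b^*$. This is clear if there are only two extrema, or if $a$ and $b$ are both in the relative interior of one edge, which is then balanced. We exclude these cases. Then $a,b,a^*,b^*$ are distinct, lie in this cyclic order, and are not all collinear. Changing the sign of $U_z$ if necessary, assume that it increases from $a$ to $b$. It then decreases from $a^*$ to $b^*$. Put
$$x=b-a,\qquad y=a^*-b,\qquad y'=b^*-a,$$
so that our aim is to show that $y=y'$. Measuring angles counterclockwise from $x$, with values in $[0,\pi]$, we first prove that
\begin{equation}\label{angle}
\arg y'\le\arg y.
\end{equation}

If $a$ and $b$ are antipodal, then $K$ lies in a strip whose boundary lines pass through $a$ and $b$. The direction of these lines lies between those of $y'$ and $y$, and \eqref{angle} follows.

Now suppose that $x\in\inte DK$. The direction $e$ turns by at most $\pi$ between our two zeros. So the longest chords parallel to $x$ are on the same side of $[a,b]$ as the face $F$ of $K$ with counterclockwise direction $-x$. We define a chord $[c,d]$ with $c-d=x$ as follows.

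If $F$ has length at most $|x|$, let $[c,d]$ be the unique such chord beyond the longest ones. The arc from $c$ to $d$ contains $F$, and $F$ meets the arc from $a^*$ to $b^*$.

If $F$ is longer than $|x|$, let $[c,d]$ be its final segment of length $|x|$. If $F$ is not balanced, its direction is exceptional, and so $F$ lies in the arc from $a^*$ to $b^*$. If $F$ is balanced, then $[a,b]$ is a proper part of the opposite edge, and it is either an initial or a final segment. Reversing the orientation if necessary, we assume that it is final. Then $c=a^*$.

In each case, the arc from $c$ to $d$ meets the arc from $a^*$ to $b^*$. Let $c'$ be slightly before $c$ and $d'$ slightly after $d$. For a dense set of such pairs, $c'-d'$ is generic. Let $[a',b']$ be the other chord with $b'-a'=c'-d'$. As $(c',d')\to(c,d)$, we have $(a',b')\to(a,b)$. Indeed, there is only one possible limit unless $F$ is balanced and longer than $|x|$. In that case $c'-d'$ is turned counterclockwise from $x$, and the limit is the final segment $[a,b]$.

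Since $a$ is a local minimum and $b$ is a local maximum, \eqref{par} and its limiting form give
$$U_z(c')-U_z(d')=U_z(b')-U_z(a')\le U_z(b)-U_z(a)=U_z(c)-U_z(d).$$
By continuity, $U_z(c')\le U_z(c)$ and $U_z(d')\ge U_z(d)$. As $U_z$ strictly decreases from $a^*$ to $b^*$, the arc from $c$ to $d$ must contain the whole arc from $a^*$ to $b^*$. Therefore
\begin{equation}\label{angle2}
\arg y'\le\arg(d-a)=\arg(c-b)\le\arg y,
\end{equation}
and \eqref{angle} is proved.

By \eqref{angle}, $\det(y',y)\ge0$. The same argument for the pair $a^*,b^*$ gives $\det(y,y')\ge0$. Since the four points are not collinear, $y$ and $y'$ have the same direction. Suppose that $y\ne y'$. Interchanging the two pairs if necessary, assume that $|y|>|y'|$.

We claim that the arc from $b$ to $a^*$ is a segment. If $a$ and $b$ are antipodal, equality in \eqref{angle} puts $a^*$ on the supporting line at $b$. Otherwise, equality in \eqref{angle2} gives $c\in[b,a^*]$ and $d\in[a,b^*]$. Since $|c-b|=|d-a|\le|y'|<|y|$, the boundary point $c$ lies strictly between $b$ and $a^*$, and the claim follows.

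Both $b$ and $a^*$ are maxima, so there is a minimum strictly between them. Hence they lie on a balanced edge. The parallel segment $[a,b^*]$ is shorter than this edge, so it lies on the opposite edge. On the relative interiors of these edges, $*$ acts by the reflection that interchanges them. If $b$ or $a^*$ is an endpoint, then $b^*$ or $a$, respectively, is the corresponding endpoint, by the cyclic order. Hence $a+a^*=b+b^*$, which contradicts $y\ne y'$.
\end{proof}

\begin{thm}\label{ker}
Let $K$ be a convex body that is not symmetric, with $o\in\inte K$. If $\psi\in\cW$ and $T_K\psi=0$, then $\psi=z_0\cdot p_K'$ for some $z_0\in\R^2$.
\end{thm}

\begin{proof}
To each $n\in\cN$ corresponds the line $\{z:w_z(n)=0\}$. Take elements $n$ and $n'$ with ordinary directions and $M(n)\ne M(n')$. Their directions are not parallel. Choose small arcs $\Gamma$ and $\Gamma'$ about them in $\cN$ such that $M(\Gamma)\cap M(\Gamma')=\emptyset$ and no direction in $\Gamma$ is parallel to one in $\Gamma'$.

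For two ordinary elements of $\Gamma$, the set of $z$ for which $w_z$ has opposite signs at these elements is an open double wedge, bounded by their two lines. If $z$ belongs to it, then $w_z$ has a zero in $\Gamma$. By Lemma~\ref{zeros}, such a double wedge is disjoint from every double wedge formed in the same way from $\Gamma'$.

Two double wedges with disjoint ranges of directions meet unless they have the same apex. To see this, take a line through each apex that lies inside its wedge and misses the other apex; the two lines intersect. It follows that the lines of all ordinary elements of $\Gamma\cup\Gamma'$ pass through a single point.

Thus, near each ordinary $n$, there is a unique $z(n)$ such that $w_{z(n)}$ vanishes at the ordinary elements. Moreover, $z(n)=z(n')$ whenever $M(n)\ne M(n')$. As $M$ is not constant, $z(n)$ is a constant $z_0$.

Suppose that $w$ takes two different values along a balanced edge. For $z$ in an open strip, $w_z$ then has a zero inside this edge, where $M$ has a constant value $M_0$. The strip meets a double wedge formed near an ordinary $n'$ with $M(n')\ne M_0$. This contradicts Lemma~\ref{zeros}. So $w$ is constant along every edge. By continuity, $w_{z_0}=0$ on $\cN$, and $U_{z_0}$ is constant.
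\end{proof}

\section{Stability}\label{stab}

We now introduce a seminorm that is strong enough to control $\psi$ but is little affected by noise. Let $L\in\cK(r,R)$ and $p=p_L$. For arcs $I$ and $J$ of the circle, let $t^L_{I,J}(x)$ be the number of solutions $(\ph_1,\ph_2)\in I\times J$ of $p(\ph_2)-p(\ph_1)=x$, each counted with the sign of $\det(p'(\ph_1),p'(\ph_2))$. By the area formula,
\begin{equation}\label{test}
\int_{\R^2}f\,t^L_{I,J}\,dx=\int_I\int_Jf\bigl(p(\ph_2)-p(\ph_1)\bigr)\det\bigl(p'(\ph_1),p'(\ph_2)\bigr)\,d\ph_2\,d\ph_1.
\end{equation}
Up to sign, $t^L_{I,J}$ is the winding number of the image of $\partial(I\times J)$, a closed curve of bounded length. Estimating the area swept out by a linear homotopy between two such curves, we obtain
\begin{equation}\label{testcont}
\|t^L_{I,J}-t^{L'}_{I,J}\|_1\le C\delta(L,L').
\end{equation}

Divide the circle into $m$ equal arcs, called {\em cells}, and define
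$$|f|_{L,m}=\max_J\sum_I\left|\int_{\R^2}f\,t^L_{I,J}\,dx\right|.$$
Here $I$ runs over the cells and $J$ over the arcs that are unions of cells. For generic $x$ there are only two solutions in all, so $\sum_I|t^L_{I,J}|\le2$ almost everywhere. Hence
\begin{equation}\label{semibound}
|f|_{L,m}\le2\|f\|_1.
\end{equation}

\begin{thm}\label{coer}
Let $K$ be a convex body that is not symmetric, with $o\in\inte K$. There is a constant $C$ such that for all $L$ sufficiently close to $K$, all sufficiently large $m$, and all periodic $\psi$ with $\|\psi''\|<\infty$,
\begin{equation}\label{coerineq}
N(\psi)\le C\left(|T_L\psi|_{L,m}+\left|\int_0^{2\pi}p_L\psi\,d\ph\right|+m^{-3}\|\psi''\|\right).
\end{equation}
The same holds if $K$ is $o$-symmetric, provided that $L$ is $o$-symmetric and $\psi$ has period $\pi$.
\end{thm}

\begin{proof}
Suppose not. Then there are $L_j\to K$, $m_j\to\infty$, and $\psi_j$ with $N(\psi_j)=1$, for which the expression in parentheses tends to zero. Let $U_j$ and $A_j$ be the corresponding primitives and integrals. We may assume that $(A_j)$ converges. The main task is to show that a subsequence of $(U_j)$ converges in $L^1$.

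First assume that $K$ is not symmetric. Fix $\ph_1^0$, put $a=p_K(\ph_1^0)$, and use Lemma~\ref{chart}. Write $p=p_{L_j}$. For $l=2,4$, let $J$ be the largest union of cells in $J_l$, and let $v_l$ be the increment of $p$ over $J$. By \eqref{Tform}, the inner integral in \eqref{test}, with $f=T_{L_j}\psi_j$, has the form
$$\det\bigl(p'(\ph_1),\ \pm U_j(\ph_1)v_l+W(\ph_1)\bigr),\qquad\ph_1\in B.$$
Here $W$ is a bounded multiple of $A_j$ plus three vector-valued terms of the form ${\mathcal A}U_j$.

The vectors $v_2$ and $v_4$ are linearly independent, uniformly in $j$. A linear combination of the two inner integrals, with bounded coefficients, therefore equals
$$\kappa_jU_j+\det(p',W_j),\qquad\text{where }\kappa_j=\det(a,p').$$
After shrinking $B$, we may assume that $\kappa_j$ lies between two positive constants there. Since $|T_{L_j}\psi_j|_{L_j,m_j}\to0$,
\begin{equation}\label{cells}
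\sum_{I\subset B}\left|\int_I\bigl(\kappa_jU_j+\det(p',W_j)\bigr)\,d\ph\right|\to0.
\end{equation}
By Lemma~\ref{chart}(ii), the functions $W_j$ are uniformly bounded.

In the symmetric case, \eqref{Tform} becomes
\begin{equation}\label{Tsym}
T_L\psi\bigl(p(\ph_2)-p(\ph_1)\bigr)=A+2U(\ph_1)-2U(\ph_2),\qquad\ph_1<\ph_2<\ph_1+\pi,
\end{equation}
whenever the argument is generic. Choose two compact intervals in $(\ph_1^0,\ph_1^0+\pi)$ over which the increments of $p_K$ are linearly independent. We again obtain \eqref{cells}, now with bounded constant vectors $W_j$.

We need an elementary inequality. If $\Omega$ is the union of three consecutive cells and $\kappa$ lies between two fixed positive constants, then
\begin{equation}\label{sampling}
\sup_\Omega|f|\le C\left(m\sum_{I\subset\Omega}\left|\int_I\kappa f\,d\ph\right|+m^{-2}|f'''|(\Omega)\right).
\end{equation}
By scaling and Taylor's formula, it suffices to prove this for quadratic polynomials and cells of length one. A quadratic polynomial whose three weighted integrals vanish has three zeros, and so is zero. The constant is uniform because the admissible weights form a weak$^*$ compact set.

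Apply \eqref{sampling} to $U_j$, and use \eqref{cells} and $m_j^{-3}\|\psi_j''\|\to0$. Near $\ph_1^0$ we find that $|U_j|\le C+f_j$, where $\|f_j\|_1\to0$. By compactness this holds on a whole period. Thus $U_j$ is the sum of a uniformly bounded function and a function tending to zero in $L^1$. By both estimates in Lemma~\ref{chart}(ii), a subsequence of $(W_j)$ converges uniformly on $B$, say to $W$.

Let $U=-\det(p_K',W)/\det(a,p_K')$, a bounded function on $B$. By \eqref{derconv} and \eqref{cells},
$$\sum_{I\subset B}\left|\int_I\kappa_j(U_j-U)\,d\ph\right|\to0.$$
Choose a smooth $f$ with $\|U-f\|_{L^1(B)}<\ee$. Apply \eqref{sampling} to $U_j-f$, integrate, and sum over triples of cells. On a smaller neighborhood of $\ph_1^0$, this gives $\limsup_j\|U_j-f\|_1\le C\ee$. Hence $U_j\to U$ in $L^1$ there. Covering the circle by finitely many such neighborhoods, we obtain a subsequence and a $\psi\in\cW$ with $N(\psi_j-\psi)\to0$. In particular, $N(\psi)=1$.

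It follows that $T_{L_j}\psi_j\to T_K\psi$ in $L^1$. Approximate two arbitrary arcs $I$ and $J$ by unions of cells. The corresponding test functions for $L_j$ are uniformly bounded, and they converge in $L^1$ to $t^K_{I,J}$, by \eqref{test} and \eqref{testcont}. Thus $\int T_K\psi\;t^K_{I,J}\,dx=0$ for all $I$ and $J$. The integrand in \eqref{test} then vanishes almost everywhere, and the area formula gives $T_K\psi=0$. Also, $\int p_K\psi\,d\ph=o$.

If $K$ is not symmetric, Theorem~\ref{ker} gives $\psi=z_0\cdot p_K'$. By Green's formula, $|\int p_K\psi\,d\ph|=V(K)|z_0|$, so $\psi=0$. In the symmetric case, $A=0$, and \eqref{Tsym} shows that $U(\ph_1)=U(\ph_2)$ for almost all pairs with nonparallel tangents. So $U$ is constant, and again $\psi=0$. This contradicts $N(\psi)=1$.
\end{proof}

\begin{thm}\label{stability}
Let $K$ be a planar convex body that is not symmetric. There is a constant $C_K$ such that
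$$d(K,L)\le C_K\|g_K-g_L\|_1^{2/3}$$
for every planar convex body $L$. If $K$ is symmetric, the same holds for every symmetric $L$.
\end{thm}

\begin{proof}
Since $\int g_L\,dx=V(L)^2$, we have $d(K,L)\le2V(K)+\|g_K-g_L\|_1^{1/2}$. So it suffices to consider sequences with $g_{L_j}\to g_K$ in $L^1$.

Place the centroids of $K$ and $L_j$ at $o$. The areas of the $L_j$ converge to $V(K)$. Their diameters are bounded, for otherwise the supports of a subsequence of $(g_{L_j})$ would lie in strips whose widths tend to zero. By Blaschke's selection theorem and Proposition~\ref{AB}, we have $L_j\to K$ after suitable reflections.

Let $v=q_K-q_{L_j}$. Apply Theorem~\ref{coer} with $L=K$ and $\psi=\rho_K^3v$, use \eqref{semibound}, and let $m\to\infty$. By \eqref{remainder},
$$N(v)\le C\bigl(\|g_K-g_{L_j}\|_1+\|v\|_2^2\bigr).$$
For large $j$, Lemma~\ref{quad} allows the last term to be absorbed on the left. The result follows from \eqref{interp}.
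\end{proof}

\section{The algorithm for reconstruction from covariograms}\label{main}

Let $\theta_1,\dots,\theta_{8k}$ be the integer points on the boundary of $[-k,k]^2$, in cyclic order. A vector $y\in\R^{8k}$ determines a function on $\R^2$ that takes the value $y_i$ at $\theta_i$ and is linear on each cone spanned by two consecutive $\theta_i$. Its restriction $q_y$ to the unit circle depends linearly on $y$. Convexity of the function amounts to $8k$ linear inequalities in $y$. When these hold and all $y_i>0$, it is the gauge function of a convex polygon $P(y)$.

The algorithm involves an operator $\cS$, which is the identity in this section and will be a smoothing operator in the next.

\bigskip

{\large\bf Algorithm NoisyCovLP}

\medskip

{\it Input:} A natural number $k\ge3$; noisy measurements
$$M_{ik}=g_K(x_{ik})+X_{ik}$$
of the covariogram of an unknown convex body $K\subset C_0$, at the points $x_{ik}$ of $2C_0\cap(1/k)\Z^2$. For each $k$ the $X_{ik}$ are independent, and they have zero mean and uniformly bounded eighth moments.

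\smallskip

{\it Task:} Construct a convex polygon $P_k$ close to a translate of $K$ or $-K$.

\smallskip

{\it Action:}

1. Let $Y$ equal $M_{ik}$ on $x_{ik}+(1/k)C_0$, and let $Y$ be zero outside these squares. Put $m=\lceil k^{2/7}\rceil$.

2. Let $h=1/\lceil\log k\rceil$, and divide $2C_0$ into squares $Q$ of side $h$, with centers $x_Q$. Among the nondegenerate convex polygons with vertices in $C_0\cap h\Z^2$, find one, $P$, that minimizes
$$\max_Q\left|h^{-2}\int_QY\,dx-g_P(x_Q)\right|.$$

3. If $V(DP)-4V(P)\le h^{1/4}$, enter {\em symmetric mode} and put $L_0=(1/2)DP$. Otherwise, let $L_0$ be the translate of $P$ with centroid $o$. Call $y$ {\em admissible} if it satisfies the convexity inequalities, the bounds
$$\tfrac12\|\theta_i\|_{L_0}\le y_i\le2\|\theta_i\|_{L_0},$$
and, in symmetric mode, the equations $y_{i+4k}=y_i$.

4. For $j=0,\dots,\lceil\log_2k\rceil-1$, put $L=L_j$ and define
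$$\Psi_L(q)=\bigl|Y-\cS(g_L+T_L\psi)\bigr|_{L,m}+\left|\mu(L)+\int_0^{2\pi}p_L\psi\,d\ph\right|_1,\qquad\psi=\rho_L^3(q_L-q),$$
where $|\cdot|_1$ is the $\ell^1$ norm on $\R^2$. Find an admissible $y$ that minimizes $\Psi_L(q_y)$ to within $1/k$, and put $L_{j+1}=P(y)$. The last polygon is the output $P_k$.

\bigskip

Since $\psi$ is an affine function of $y$, each minimization in Step~4 is a linear program. We verify in Section~\ref{app} that the total running time is polynomial in $k$.

We first analyze the algorithm for deterministic data. Let $\Phi$ be a fixed function with $\int\Phi\,dx=1$ and $\int(1+|x|)|\Phi|\,dx<\infty$. We allow $\cS$ to be convolution with $\Lambda^2\Phi(\Lambda\,\cdot)$, where $\Lambda$ depends on $k$. For the identity, we set $\Lambda=\infty$.

The data and the distance $d$ are unaffected by translating $K$, so we assume that its centroid is $o$. Let $r>0$ be such that $K$ contains the disk of radius $8r$ about $o$, and put ${\mathcal L}=\cK(r,3)$. All test functions $t^L_{I,J}$ with $L\in{\mathcal L}$ vanish outside the square $C_1=[-6,6]^2$.

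\begin{lem}\label{determ}
Suppose that $\ee_k\to0$ and $\ee_k\ge k^{-1}+m^{-3}+\Lambda^{-3}$. Suppose also that for all large $k$,
\begin{equation}\label{hyp}
\max_Q\left|h^{-2}\int_QY\,dx-g_K(x_Q)\right|\le Ch\quad\text{and}\quad\sup_{L\in{\mathcal L}}|Y-\cS g_K|_{L,m}\le\ee_k.
\end{equation}
Then Steps 2--4 produce polygons with $d(K,P_k)\le C'\ee_k^{2/3}$ for all large $k$.

If $K_*\subset C_0$ has $C^1$ boundary and is not symmetric, then $C'$ and the threshold for $k$ can be chosen uniformly for $K$ in a neighborhood of $K_*$.
\end{lem}

\begin{proof}
One of the candidates in Step~2 is within Hausdorff distance $O(h)$ of a translate of $K$. By \eqref{hyp} and the Lipschitz property of covariograms, $\|g_P-g_K\|_\infty=O(h)$. By Blaschke's selection theorem and Proposition~\ref{AB}, the translate of $P$ with centroid $o$ is eventually as close as we wish to $K$ or to $-K$. These two cases are alike, and we assume the first.

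If $K$ is not symmetric, then $V(DP)-4V(P)$ has a positive limit, so symmetric mode is not used for large $k$. Suppose that $K$ is symmetric. By the concavity of $g_P^{1/2}$, the function $g_K$ is positive on $(1-C\sqrt h)DP$ for a suitable $C$. This set therefore lies in $DK$, and $V(DP)-4V(P)=O(\sqrt h)$. So symmetric mode is used for large $k$.

In either case, $L_0\to K$. For large $k$, all admissible polygons belong to ${\mathcal L}$, and the vector with entries $y_i=\|\theta_i\|_K$ is admissible. For this vector, $\|q_y-q_K\|_\infty\le C/k$.

Put $N_j=N(q_{L_j}-q_K)$. Let $\eta>0$ be so small that, by \eqref{interp}, Theorem~\ref{coer} applies to $L_j$ whenever $N_j\le\eta$. Assume that $N_j\le\eta$, and write $L=L_j$ and $L'=L_{j+1}$. By \eqref{remainder}, \eqref{semibound}, and \eqref{hyp},
$$\Psi_L(q_K)\le\ee_k+C\|q_L-q_K\|_2^2.$$
The choice of $L'$ gives $\Psi_L(q_{L'})\le\Psi_L(q_K)+C/k$. Hence, for $\psi=\rho_L^3(q_K-q_{L'})$, the triangle inequality yields
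$$|\cS T_L\psi|_{L,m}+\left|\int_0^{2\pi}p_L\psi\,d\ph\right|\le C\bigl(\ee_k+\|q_L-q_K\|_2^2\bigr).$$
Here $\|\psi''\|\le C$, and $N(\psi)$ is comparable to $N_{j+1}$. By \eqref{Tbound} and \eqref{interp},
$$\|T_L\psi-\cS T_L\psi\|_1\le C\Lambda^{-1}\|\psi\|_1\le C\Lambda^{-1}N_{j+1}^{2/3}.$$
Theorem~\ref{coer} now gives
$$N_{j+1}\le C\bigl(\ee_k+\|q_L-q_K\|_2^2+\Lambda^{-1}N_{j+1}^{2/3}\bigr).$$
By Young's inequality, the last term can be absorbed on the left at a cost of $C\Lambda^{-3}\le C\ee_k$. If $\eta$ is small enough, Lemma~\ref{quad} then shows that
\begin{equation}\label{contract}
N_{j+1}\le N_j/2+C\ee_k.
\end{equation}
For large $k$ we have $N_0\le\eta$ and $C\ee_k\le\eta/2$, so \eqref{contract} holds at every step. After $\lceil\log_2k\rceil$ steps, $N(q_{P_k}-q_K)\le C\ee_k$. The first assertion follows from \eqref{interp}.

For the second assertion, choose the neighborhood small and $k$ large. Then $g_P$ is uniformly close to $g_{K_*}$, symmetric mode is not used, and $L_0$ is close to the centered translate of $\pm K_*$. Apply Theorem~\ref{coer} at that body instead of at $K$. In place of Lemma~\ref{quad}, use the inequality
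$$\|v\|_2^2\le N(v)\max\{\|v\|_\infty,\|v'\|_\infty\},\qquad v=q_L-q_K,$$
which follows from the definition of $N$. Every boundary point of $K_*$ is regular, so by \eqref{derconv} the last factor is uniformly small when $K$ and $L$ are both near $K_*$.
\end{proof}

The polygons $L_j$ depend on the noise, which is why \eqref{hyp} contains a supremum over $L$. The next lemma shows that this supremum does not increase the order of the error.

\begin{lem}\label{noise}
For bounded measurable $t$ supported in $C_1$, let $Z(t)=\sum_ic_i(t)X_i$. Assume that there are $O(k^2)$ terms, that the $c_i$ are linear functionals, and that the $X_i$ are independent with zero mean. Suppose that $E(Z(t)^2)\le C\sigma^2\|t\|_2^2$ and that, outside an event of probability $\pi_k$,
\begin{equation}\label{condvar}
\sum_ic_i(t)^2X_i^2\le C\sigma^2\|t\|_4^2\quad\text{for all }t.
\end{equation}
If $m$ is at least a fixed positive power of $k$, then with probability $1-O(\pi_k+e^{-m})$,
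$$\sup_{L\in{\mathcal L}}\max_J\sum_I|Z(t^L_{I,J})|\le C'\sigma\sqrt m.$$
\end{lem}

\begin{proof}
The left-hand side is the supremum of $|Z|$ over the class ${\mathcal T}$ of functions $\sum_I\pm t^L_{I,J}$. These are bounded by $2$. For fixed $J$ and fixed signs, \eqref{testcont} shows that the functions belonging to $L$ and $L'$ satisfy $\|t-t'\|_4^4\le Cm\,\delta(L,L')$.

By Bronshtein's theorem \cite{Bro}, the class ${\mathcal L}$ has an $\eta$-net in the Hausdorff metric with at most $\exp(C\eta^{-1/2})$ elements. So ${\mathcal T}$ has an $\ee$-net in $L^4$ whose cardinality has logarithm at most
$$H(\ee)=C(m+m^{1/2}\ee^{-2}).$$

Let $\widetilde Z$ be obtained from $Z$ by inserting independent random signs. Since $E(Z(t)^2)=O(\sigma^2)$ on ${\mathcal T}$, the symmetrization inequality \cite[Lemma~2.3.7]{VW} gives
$$\Pr\Bigl(\sup_{\mathcal T}|Z|>x\Bigr)\le4\Pr\Bigl(\sup_{\mathcal T}|\widetilde Z|>x/4\Bigr)\quad\text{for }x\ge C\sigma.$$
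Condition on values of the $X_i$ for which \eqref{condvar} holds. Then $\widetilde Z$ has sub-Gaussian increments for the metric $C\sigma\|\cdot\|_4$. Also, $|\widetilde Z(t)|\le Ck\sigma\|t\|_4$ by the Cauchy-Schwarz inequality, so we may replace ${\mathcal T}$ by a $k^{-2}$-net. Dudley's inequality in its tail form \cite[Theorem~8.1.6]{Ver} bounds the supremum over this net, with probability at least $1-2e^{-m}$, by
$$C\sigma\left(\sqrt m+k^{-2}\sqrt{H(k^{-2})}+\int_{k^{-2}}^C\sqrt{H(\ee)}\,d\ee\right)\le C\sigma\bigl(\sqrt m+m^{1/4}\log k\bigr).$$
This is $O(\sigma\sqrt m)$.
\end{proof}

\begin{thm}\label{maincov}
Let $K\subset C_0$ be any convex body, and let $P_k$ be an output of Algorithm~NoisyCovLP. There is a constant $C$, depending on $K$ and the moment bound, such that almost surely,
$$d(K,P_k)\le Ck^{-4/7}$$
for all sufficiently large $k$.

If $K_*\subset C_0$ has $C^1$ boundary and is not symmetric, then it has a Hausdorff neighborhood ${\mathcal U}$, among the convex bodies in $C_0$, such that
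$$\sup_{K\in{\mathcal U}}E\bigl(d(K,P_k)\bigr)=O(k^{-4/7}).$$
\end{thm}

\begin{proof}
Since $g_K$ is Lipschitz, $\|E(Y)-g_K\|_\infty=O(1/k)$. Let $Z(t)=\int(Y-E(Y))t\,dx$, so that $c_i(t)$ is the integral of $t$ over the $i$th square. By H\"older's inequality,
$$\sum_ic_i(t)^2\le k^{-2}\|t\|_2^2\quad\text{and}\quad\sum_ic_i(t)^4\le k^{-6}\|t\|_4^4.$$
By Chebyshev's inequality, $\sum_iX_{ik}^4\le Ck^2$ with probability $1-O(k^{-2})$. On this event the Cauchy-Schwarz inequality gives \eqref{condvar} with $\sigma=1/k$.

Both $\sqrt m/k$ and $m^{-3}$ are $O(k^{-6/7})$. By Lemma~\ref{noise}, the second condition in \eqref{hyp} holds with $\ee_k=Ck^{-6/7}$, with probability $1-O(k^{-2})$. Chebyshev's inequality, applied to each $Z(h^{-2}1_Q)$, shows that the first condition fails with probability $O(\sigma^2h^{-6})$.

These failure probabilities are summable, so the first assertion follows from the Borel-Cantelli lemma and Lemma~\ref{determ}. They are also $o(k^{-4/7})$, uniformly in ${\mathcal U}$, and $d(K,P_k)$ is always bounded by an absolute constant. This gives the second assertion.
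\end{proof}

\section{Phase retrieval}\label{PR}

Fix $1/2<\gamma<1$. Put $\Lambda=k^{1-\gamma}$ and
$$G_k=k^{-\gamma}\Z^2\cap[-\Lambda,\Lambda]^2.$$
Let $G_k^+$ consist of $o$ and one point from each pair $\pm z$ of nonzero points in $G_k$. This is the sampling design of \cite{BGK}. From that paper we also take the use of a Fourier series to estimate $g_K$, and the device of multiplying two measurements of the modulus. We insert a smooth cutoff, defining $\Phi$ by
$$\widehat\Phi(z)=(1-z_1^2)_+^4(1-z_2^2)_+^4.$$
Then $|\Phi(x)|\le C(1+|x_1|)^{-5}(1+|x_2|)^{-5}$.

\bigskip

{\large\bf Algorithms NoisyMod$^2$LP and NoisyModLP}

\medskip

{\it Input:} A natural number $k\ge3$; noisy measurements at each $z\in G_k^+$ for an unknown convex body $K\subset C_0$. For the first algorithm these are
$$\widetilde g_z=|\widehat{1_K}(z)|^2+X_z.$$
For the second they are $|\widehat{1_K}(z)|+X_z^{(1)}$ and $|\widehat{1_K}(z)|+X_z^{(2)}$, and we let $\widetilde g_z$ be their product. For each $k$ the errors are independent, and they have zero mean and uniformly bounded eighth moments.

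\smallskip

{\it Task:} Construct a convex polygon $P_k$ close to a translate of $K$ or $-K$.

\smallskip

{\it Action:}

1. Put $\widetilde g_{-z}=\widetilde g_z$, $m=\lceil k^{2\gamma/7}\rceil$, and
$$Y(x)=\frac1{(2\pi k^\gamma)^2}\sum_{z\in G_k}\widehat\Phi(z/\Lambda)\,\widetilde g_z\cos(z\cdot x).$$

2. Perform Steps 2--4 of Algorithm~NoisyCovLP, with $\cS$ equal to convolution with $\Lambda^2\Phi(\Lambda\,\cdot)$.

\bigskip

\begin{thm}\label{mainPR}
Let $1/2<\gamma<1$. For either algorithm, both assertions of Theorem~\ref{maincov} hold with $k^{-4/7}$ replaced by
$$k^{-\min\{4\gamma/7,\ 2-2\gamma\}},$$
and with constants that may also depend on $\gamma$.
\end{thm}

\begin{proof}
For the second algorithm, the error in $\widetilde g_z$ is
$$X_z=|\widehat{1_K}(z)|\bigl(X_z^{(1)}+X_z^{(2)}\bigr)+X_z^{(1)}X_z^{(2)}.$$
These variables are independent, with zero mean and bounded eighth moments. So it suffices to treat the first algorithm.

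By Poisson's summation formula, $E(Y)$ is the periodization of $\cS g_K$ over $2\pi k^\gamma\Z^2$. The decay of $\Phi$ gives $E(Y)-\cS g_K=O((\Lambda k^\gamma)^{-4})=O(k^{-4})$ on $C_1$. Also, $\|\cS g_K-g_K\|_\infty=O(1/\Lambda)$.

The coefficients of $Z(t)=\int(Y-E(Y))t\,dx$ satisfy $|c_z(t)|\le Ck^{-2\gamma}|\widehat t(z)|$. Divide the frequency plane into unit squares $\Omega$. Since $t$ is supported in $C_1$, Sobolev's inequality and Plancherel's theorem give
$$\sum_\Omega\sup_\Omega|\widehat t\,|^2\le C\|t\|_2^2.$$
Each $\Omega$ contains $O(k^{2\gamma})$ sampling points. Hence $E(Z(t)^2)\le C\sigma^2\|t\|_2^2$ with $\sigma=k^{-\gamma}$.

The centered sum of the $X_z^2$ over $\Omega\cap G_k^+$ has fourth moment $O(k^{4\gamma})$. So $\sum_{z\in\Omega\cap G_k^+}X_z^2\le Ck^{2\gamma}$ with probability $1-O(k^{-4\gamma})$. There are $O(k^{2-2\gamma})$ relevant squares, and therefore \eqref{condvar} holds with $\pi_k=O(k^{2-6\gamma})$.

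As in the proof of Theorem~\ref{maincov}, we obtain \eqref{hyp} with
$$\ee_k=C\bigl(k^{-6\gamma/7}+k^{-3(1-\gamma)}\bigr),$$
outside an event of probability $O(k^{2-6\gamma}+k^{-2\gamma}h^{-6})$. Since $\gamma>1/2$, this probability is summable and is $o(1/k)$. Lemma~\ref{determ} completes the proof.
\end{proof}

\section{Lower bounds}\label{lower}

\begin{thm}\label{lowerthm}
{\rm(i)} Let ${\mathcal U}$ be a nonempty relatively open set of convex bodies in $C_0$. Suppose that the errors in Algorithm~NoisyCovLP are Gaussian, with a fixed positive variance. There is a $c>0$ such that for all large $k$, every estimator $\widehat K$ based on these measurements satisfies
$$\sup_{K\in{\mathcal U}}E\bigl(d(K,\widehat K)\bigr)\ge ck^{-4/7}.$$
For the measurements in Algorithm~NoisyMod$\,^2$LP, with Gaussian errors, the same holds with $ck^{-4\gamma/7}$.

{\rm(ii)} If $K$ has $C^\infty$ boundary with positive curvature and is not symmetric, then the exponent $2/3$ in Theorem~\ref{stability} cannot be increased.
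\end{thm}

\begin{proof}
Let $K$ be as in (ii). For (i), choose such a body in ${\mathcal U}$ and contained in $\inte C_0$. Use polar coordinates about an interior point of $K$. Fix a nonzero $C^\infty$ function $\beta$ with support in $(0,1)$. For $\omega\in\{0,1\}^m$, define $K_\omega$ by
$$\rho_{K_\omega}(\ph)^2=\rho_K(\ph)^2+c_0m^{-2}\sum_{i=0}^{m-1}\omega_i\,\beta'(m\ph-i),\qquad0\le\ph<2\pi.$$
If $c_0$ is small, these bodies are convex. In (i), they belong to ${\mathcal U}$ for large $m$.

Suppose that $\omega$ and $\omega'$ differ in one coordinate, and let $u=1_{K_\omega}-1_{K_{\omega'}}$. Then $u$ has integral zero, $\|u\|_1$ is a constant multiple of $m^{-3}$, and the support of $u$ has diameter $O(1/m)$. We have
$$f:=g_{K_\omega}-g_{K_{\omega'}}=u*1_{-K_\omega}+1_{K_{\omega'}}*u(-\,\cdot).$$
Each convolution is $O(m^{-3})$, and it vanishes outside an $O(1/m)$-neighborhood of a convex curve. Hence
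\begin{equation}\label{bump}
\|f\|_1\le Cm^{-4},\qquad\|f\|_2^2\le Cm^{-7},\qquad\sum_if(x_{ik})^2\le Ck^2m^{-7},
\end{equation}
the last estimate holding for $m\le k$. By Parseval's identity, we also have $\sum_{z\in G_k}|\widehat f(z)|^2\le Ck^{2\gamma}m^{-7}$.

Now let $\omega$ and $\omega'$ differ in $n$ coordinates. The two boundaries agree with $\partial K$ for $1\le\ph\le2\pi$, and the normals to this arc span the plane. Thus
$$V\bigl(K_\omega\triangle(K_{\omega'}+x)\bigr)\ge\max\bigl\{c\min\{|x|,1\},\ cnm^{-3}-C|x|\bigr\}.$$
Since $K$ is not symmetric, the corresponding quantity with $-K_{\omega'}$ is bounded away from zero for large $m$. It follows that
\begin{equation}\label{sep}
d(K_\omega,K_{\omega'})\ge cnm^{-3}.
\end{equation}

For (i), take $m=\lceil k^{2/7}\rceil$ or $m=\lceil k^{2\gamma/7}\rceil$, respectively. The Kullback-Leibler divergence between the laws of the data for neighboring $\omega$ and $\omega'$ is then bounded. Under this condition, Assouad's lemma \cite[Theorem~2.12]{Tsy} states that every estimator of $\omega$ has expected Hamming error at least $cm$ for some $\omega$. Apply it to an $\omega$ for which $d(K_\omega,\widehat K)$ is least. By \eqref{sep} and the triangle inequality, the maximal risk of $\widehat K$ is at least $cm^{-2}$.

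For (ii), let $\omega=(1,\dots,1)$. By \eqref{bump} and \eqref{sep}, $\|g_K-g_{K_\omega}\|_1\le Cm^{-3}$, while $d(K,K_\omega)\ge cm^{-2}$.
\end{proof}

\section{Appendix}\label{app}

\subsection{Running time}
We may truncate the measurements at $\pm k$ and round them to multiples of $k^{-5}$. The probability that any truncation occurs is $O(k^{-6})$, and rounding changes $Y$ by $O(1/k)$. Neither affects our estimates.

A candidate in Step~2 consists of at most four strictly monotone chains, joined by horizontal and vertical segments. Each chain is determined by the sets of first and second coordinates of its vertices. So there are $\exp(O(1/h))=k^{O(1)}$ candidates, and they can be listed in polynomial time. It is enough to evaluate the criterion in Step~2 to within $h$.

Each linear program in Step~4 has $O(k+m^3)$ variables and constraints. The polygon $L_0$ contains a disk about $o$ of radius at least $ch^2$, so the admissible vectors are bounded by a power of $k$. The constraints defining admissibility have rational coefficients with $O(\log k)$ bits.

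The other coefficients are integrals, in a fixed number of variables, of explicit piecewise smooth functions. The pieces are described by polygons with $O(k)$ edges and by the grid, and the functions and their derivatives are bounded by powers of $k$. Riemann sums therefore give these coefficients to within any fixed negative power of $k$ in polynomial time. At each iteration we round them to $O(\log k)$ bits, changing the objective function by at most $1/(2k)$, and solve the resulting rational linear program exactly. Since linear programming takes polynomial time \cite{Schr}, all three algorithms use $k^{O(1)}$ bit operations.

\subsection{Limits of the results}
The constants in Theorem~\ref{coer} come from a compactness argument. We therefore have no explicit bound for the value of $k$ at which the asymptotic rates take effect, and we make no claim about practical performance.

Some dependence on $K$ in Theorem~\ref{stability} is unavoidable. Let $K$ be the unit disk and let $q_L=1+\ee\cos3\ph$. By \eqref{Tform}, the linear term in \eqref{remainder} vanishes. So $\|g_K-g_L\|_1=O(\ee^2)$, although $d(K,L)$ has order $\ee$. This is also why the algorithms have a separate mode for symmetric bodies. We do not determine the minimax rate over the whole class of planar convex bodies.

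By \eqref{interp}, the proof of Theorem~\ref{maincov} also gives the almost sure rate $O(k^{-2/7})$ for the Hausdorff distance from $P_k$ to a translate of $\pm K$. We do not claim that this rate is optimal. Nor do we claim optimality for Problem~3, or for Problem~2 when $\gamma>7/9$. Finally, formula \eqref{Tform} is special to the plane, and the corresponding questions in three dimensions are not answered here.

\end{document}
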